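# Optimal Gradient and Message Complexity for Decentralized Nonconvex-Strongly-Concave Minimax Optimization with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex-strongly-concave minimax problems in which $N$ functions are divided evenly among $m$ agents, and each local objective is average smooth and strongly concave. We show that finding an $\epsilon$-stationary point takes
$$\tilde\Theta\Big(N+\min\big\{\sqrt N\kappa,\;N^{3/4}\sqrt\kappa,\;N\sqrt{\kappa/m}\big\}\,\epsilon^{-2}\Big)$$
stochastic first-order oracle (SFO) calls in total, where $\kappa$ is the condition number. For fixed $N$, the leading term stays flat until $m=\max\{\sqrt N,N/\kappa\}$ and then decreases like $m^{-1/2}$. We also determine, on every connected graph, how many vectors must be sent across edges. One algorithm attains both optima at once, up to logarithmic factors, with nonlinear coupling and a constrained inner variable. The lower bounds hold for randomized zero-respecting algorithms.

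## 1 Introduction

We consider $m$ agents on a connected graph who jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}f(x,y)=\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i=\frac1n\sum_{j=1}^nF_{ij},$$
where $\mathcal Y\subseteq\mathbb R^{d_y}$ is closed and convex. The functions of each agent are $L$-average smooth, and each $f_i$ is $\mu$-strongly concave in $y$. A single $F_{ij}$ need not be concave. We write $N=mn$ and $\kappa=L/\mu$, and we seek a point where $P(x)=\max_{y\in\mathcal Y}f(x,y)$ has gradient norm at most $\epsilon$.

On one machine, SREDA (Luo et al., 2020) has leading SFO cost $\sqrt N\kappa^2\epsilon^{-2}$. S. Zhang et al. (2021) obtained $\tilde O((N+N^{3/4}\sqrt\kappa)\epsilon^{-2})$ by Catalyst acceleration. Q. Zhou (2026) proved that the optimal leading term is $\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}\epsilon^{-2}$, and Peng et al. (2026b) studied proximal oracles. For individually smooth concave functions, which is our case $n=1$, Q. Zhou (2026) leaves a polynomial gap even with bilinear coupling.

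On a network, GT-SRVR (X. Zhang et al., 2021) has leading cost $\sqrt{mN}\,\mathrm{poly}(\kappa)\epsilon^{-2}$. Chen, Ye and Luo (2024) objected that this grows with $m$ when $N$ is fixed. Their method DREAM achieves $\sqrt N\kappa^2\epsilon^{-2}$, which does not involve $m$. Their remark raises a question:

> For fixed $N$, how does the optimal total cost depend on the number of agents and on the graph that joins them?

There are two costs to consider. When $m>n$, DREAM lets agents skip gradient computations at random, but every agent still transmits in every round. We therefore count messages as well as SFO calls, as is done for token methods in minimization (Mao et al., 2020; Hendrikx, 2023).

We answer the question with the Dyadic Recursive Accelerated Minimax Algorithm (DRAMA) and two matching lower bounds.

- **Computation.** The optimal coefficient of $\epsilon^{-2}$ is
$$\mathsf S=\sqrt{N\kappa\min\{\kappa,\sqrt N,n\}}.$$
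More agents mean more concave pieces. This structure gives no advantage while $n\ge\min\{\kappa,\sqrt N\}$, and a polynomial one below that threshold.
- **Messages.** The optimal coefficient is a packing parameter $\mathsf M$ of the graph (Definition 1). On a square grid it is $\Theta(\sqrt{m\kappa})$, whereas the guarantee of DREAM gives $m^{3/2}\kappa^2$.
- **No trade-off.** DRAMA attains both optima for every $m,n,\kappa$ and every graph. It also improves the round bound of DREAM by a factor $\kappa^{3/2}$.

**Table 1.** Coefficients of $\epsilon^{-2}$, without logarithms. The graph has edge set $E$ and diameter $D$. The mixing matrix has spectral gap $\delta$, so $D=O(\delta^{-1/2}\log m)$.

| Result | SFO calls | Messages | Rounds |
|---|---|---|---|
| DREAM | $\sqrt N\kappa^2$ | $\lvert E\rvert\kappa^2/\sqrt\delta$ | $\kappa^2/\sqrt\delta$ |
| Q. Zhou (2026), $m=1$ | $\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}$ | – | – |
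| DRAMA (Theorem 1) | $\mathsf S$ | $\mathsf M\le\sqrt{2mD\kappa}$ | $D\sqrt\kappa$ |
| Lower bound (Theorem 2) | $\mathsf S$ | $\mathsf M$ | – |

**Notations.** We write $z=(x,y)$ and use $\|\cdot\|$ for Euclidean and operator norms. The letters $C,c$ denote positive absolute constants that may change between lines, except that $c$ also denotes a proximal center where stated. The notation $\tilde O$ hides powers of logarithms of $N$, $\kappa$ and $L\Delta/\epsilon^2$. For an integer $t\ge1$, $\tau(t)$ is the largest power of two dividing $t$.

## 2 Assumptions and Preliminaries

We use the offline setting of Chen et al. (2024).

**Assumption 1.** The initial point satisfies $y^{\rm in}\in\mathcal Y$ and $[P(x^{\rm in})-\inf P]+[P(x^{\rm in})-f(z^{\rm in})]\le\Delta$.

**Assumption 2.** For all $i,z,z'$, we have $\frac1n\sum_j\|\nabla F_{ij}(z)-\nabla F_{ij}(z')\|^2\le L^2\|z-z'\|^2$.

**Assumption 3.** Every $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{d_y}$.

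Under these assumptions $P$ is $2\kappa L$-smooth, and $\nabla P(x)$ equals $\nabla_xf(x,y)$ at the maximizing $y$ (Lin et al., 2020, Lemma 4.3).

An *SFO call* evaluates one $\nabla F_{ij}$ at agent $i$. A *message* is one vector of $\mathbb R^{d_x+d_y}$ sent across one edge. In a *round*, each edge can carry one message in each direction. The agents know the graph and share a random seed.

**Definition 1.** A $(k,\rho,p)$-packing consists of $k\ge2$ nonempty sets of $pm/k$ agents each, at pairwise distance at least $\rho\ge1$. Taking the maximum over all packings, let
$$\mathsf M=\max\ \rho\sqrt k\,\min\{\kappa p,\sqrt{\kappa p}\},\qquad\Lambda(\kappa)=\mathsf M/\sqrt\kappa .$$
For $m=1$ we set $\mathsf M=0$, and no messages are sent.

The function $\Lambda$ is nondecreasing. For $m\ge2$, the packing by singletons gives $\Lambda\ge\sqrt m$.

Call the agents at distance less than $\rho/2$ from a set its *neighborhood*. The neighborhoods in a packing are disjoint and each has at least $\rho/2$ agents. Hence $k\rho\le2m$ and $\mathsf M\le\sqrt{2mD\kappa}$. On a ring, two opposite arcs give $\mathsf M=\Theta(m\sqrt\kappa)$. On a square grid, neighborhoods have $\Omega(\rho^2)$ agents, so $\mathsf M=\Theta(\sqrt{m\kappa})$.

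The lower bounds use a network version of the model of Carmon et al. (2020).

**Definition 2.** Let $\mathcal Y=\mathbb R^{d_y}$ and $z^{\rm in}=0$. In a *zero-respecting* algorithm, each agent has a set of known coordinates, initially empty. An agent queries only points supported on its set, and then learns the support of the answer. A message gives the receiver all coordinates known to the sender. The output is supported on the set of one agent. Every choice may depend on a random seed and on all earlier answers at all agents.

## 3 The Proposed Algorithm

### 3.1 Method Overview

DRAMA rests on two facts. Reducing the variance of an estimate by a factor $b$ costs order $\sqrt b$, in both SFO calls and messages. Moreover, an accelerated method needs the factor $b$ in only a $1/\sqrt b$ fraction of its steps.

For a center $c$, let $H_{ij}=F_{ij}+L\|x-c\|^2$, with local averages $h_i$ and global average $h=h^c$. These functions have the following property.

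**(H)** Each $h_i$ is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and its components are $3L$-average smooth.

We use the dual pair of norms
$$\|z\|_\circ^2=L\|x\|^2+\mu\|y\|^2,\qquad\|g\|_*^2=\|g_x\|^2/L+\|g_y\|^2/\mu.$$
Suppose $\zeta$ is built linearly from partial gradients of $h$ at $\tilde O(1)$ points. Replacing $h$ by $h_i$ or $H_{ij}$ defines $\zeta_i$ and $\zeta_{ij}$. The same convention applies to $f$.

**Lemma 1.** There are a leader agent and weights $\nu_i\ge0$ with $\sum_i\nu_i\le1$, depending only on the graph and $\kappa$, with the following property. Define
$$|\zeta|^2=\frac1m\sum_i\|\zeta_i\|_*^2+\frac1{\kappa n}\sum_{i,j}\nu_i\|\zeta_{ij}\|_*^2 .$$
If the leader holds the points, then for any $b\ge1$ it can obtain an unbiased estimate with $\mathbb E\|\mathrm{Est}(\zeta,b)-\zeta\|_*^2\le|\zeta|^2/b$. The expected cost is $\tilde O(\sqrt{bN\min\{n,\kappa\}})$ SFO calls, $\tilde O(\Lambda(\kappa)\sqrt b)$ messages and $\tilde O(D)$ rounds.

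The leader runs the following solver. Let $T=2^J$ with $J\ge2$, and let $\theta=1/(2\sqrt\kappa)$. The *lags* are $\tau\in\{1,2,4,\dots,T\}$, with weights $\alpha_\tau=1/(2\tau)$ for $\tau<T$ and $\alpha_T=1/T$. Thus $\sum\alpha_\tau=1$ and $\bar\tau:=\sum\tau\alpha_\tau\le J$.

Every sequence is extended to $t<0$ by its value at $0$. Define $(A\phi)_t=\sum_\tau\alpha_\tau\phi_{t-\tau}$ and
$$\xi_t=\nabla_xh(z_t),\qquad a_t=\frac{\xi_t-(1-\theta)(A\xi)_t}{\theta},\qquad q_t=\big(a_t,-\nabla_yh(z_t)\big).$$

**Algorithm 1: Epoch$(h,z_0,\hat g)$**, where $\hat g$ estimates $\nabla h(z_0)$.

1. Set $u_0=z_0$ and $\hat q_0=(\hat g_x,-\hat g_y)$.
2. For $t=1,\dots,T$, compute
$$\begin{aligned}
u_t=(x_t,v_t)&=\arg\min_{u\in\mathbb R^{d_x}\times\mathcal Y}\ \eta\langle2\hat q_{t-1}-\hat q_{t-2},u\rangle+\tfrac12\|u-(Au)_t\|_\circ^2,\\
y_t&=\theta v_t+(1-\theta)(Ay)_t,\qquad z_t=(x_t,y_t),\\
\hat q_t&=\hat q_{t-\tau(t)}+\mathrm{Est}\big(q_t-q_{t-\tau(t)},\ \tau(t)^2\big).
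\end{aligned}$$
3. Return $\bar z=(\bar x,\bar y)$. Here $\bar x$ is the mean of $x_1,\dots,x_T$, and $\bar y$ is the weighted mean of $y_1,\dots,y_T$ with weights $\omega_t=1-(1-\theta)\sum_{\tau\le T-t}\alpha_\tau$.

Let Refine$(z)$ run $\lceil\log(8\kappa^2)\rceil$ consecutive epochs on $h^x$, starting from $z=(x,y)$, each with exact $\hat g$.

**Algorithm 2: DRAMA.**

1. Set $x^0=x^{\rm in}$, let $y^0$ be the $y$-part of Refine$(z^{\rm in})$, and compute $\hat g^0=\nabla f(z^0)$.
2. For $s=1,\dots,S$, compute
$$\begin{aligned}
z^s&=\mathrm{Epoch}(h^{x^{s-1}},z^{s-1},\hat g^{s-1}),\\
\hat g^s&=\hat g^{s-\tau(s)}+\mathrm{Est}\big(\nabla f(z^s)-\nabla f(z^{s-\tau(s)}),\ \beta\tau(s)^2\big).
\end{aligned}$$
3. Draw $s$ uniformly from $\{0,\dots,S-1\}$. Output the $x$-part $x_{\rm out}$ of Refine$(z^s)$.

If $\min\{n,\kappa\}>\sqrt N$, replace each epoch above, including those in Refine, by the procedure of Lemma 6, and omit the vectors $\hat g^s$.

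Several ingredients come from earlier work. The estimator is recursive (Fang et al., 2018), nested (D. Zhou et al., 2018) and arranged on a binary tree (Asi et al., 2021). Averaging with old iterates extends the single snapshot of Allen-Zhu (2018) and Alacaoglu and Malitsky (2022) to all dyadic lags. The extrapolated gradient follows Malitsky and Tam (2020). The three phases, and the reuse of one estimator across centers, follow Q. Zhou (2026).

### 3.2 The Lyapunov Function

Let $z^*=(x^*,y^*)$ be the saddle point of $h$ on $\mathbb R^{d_x}\times\mathcal Y$, with value $h^*$, and let $\underline h(y)=\min_xh(x,y)$. We measure the error by
$$\mathcal E(z)=h^*-\underline h(y)+\tfrac L2\|x-x^*\|^2 .$$
We measure movement by a sum of two nonnegative Bregman terms,
$$B(z',z)=\big[h(x,y')-h(z')-\langle\nabla_xh(z'),x-x'\rangle\big]+\big[h(z)+\langle\nabla_yh(z),y'-y\rangle-h(x,y')\big].$$
With sums over $1\le t\le T$ and all lags, put
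$$\mathcal B=\sum_{t,\tau}\alpha_\tau B(z_{t-\tau},z_t),\qquad\mathcal U=\sum_{t,\tau}\alpha_\tau\|u_t-u_{t-\tau}\|_\circ^2,\qquad\mathcal Q=\max_\tau\frac1\tau\sum_t|q_t-q_{t-\tau}|^2 .$$
Replacing $h$ by $h_i$ defines $B_i$ and $\mathcal B_i$. The iteration gains $\mathcal B$ and $\mathcal U$, while sampling loses a multiple of $\mathcal Q$.

### 3.3 Convergence Analysis

Lemmas 2–5 use only (H) and $y_0\in\mathcal Y$. Expectations are conditional on the input of the epoch. Let $x^\circ=\arg\min_xh(x,\bar y)$, $u^\circ=(x^\circ,y^*)$ and $e=\hat g-\nabla h(z_0)$.

**Lemma 2.** We have
$$\theta T\mathcal E(\bar z)+\tfrac12\mathcal B\le7J\big(\mathcal E(z_0)+\mathcal E(\bar z)\big)+\theta\sum_t\langle q_t,u_t-u^\circ\rangle.$$

**Lemma 3.** We have
$$\mathbb E\sum_t\langle q_t,u_t-u^\circ\rangle\le\mathbb E\Big[\frac{4J}\eta\big(\mathcal E(z_0)+\mathcal E(\bar z)\big)-\frac{\mathcal U}{4\eta}+C\eta J^3\mathcal Q\Big]+21\eta T^2\|e\|_*^2 .$$

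**Lemma 4.** If $\theta T\ge1$, then $\mathcal Q\le CJ^2\kappa(\mathcal U+\mathcal B)$.

Lemma 4 is the step specific to minimax problems. Momentum moves $y$ quickly, and this changes $\nabla_xh_i$ even where $h_i$ has almost no curvature in $y$. First differences of $\nabla_xh_i$ are therefore too large. However, the midpoint concavity gap of $h_i(x,\cdot)$ is a nonnegative smooth function of $x$, so it bounds its own gradient. This controls *second* differences of $\nabla_xh_i$ without any Lipschitz assumption on the Hessian.

**Lemma 5.** Let $C_1$ be a large absolute constant. Take the least $J\ge2$ with $\theta2^J\ge2500C_1J^6$, and set $\eta=\theta/(C_1J^5)$. Then $T=\tilde O(\sqrt\kappa)$, $\chi:=22\eta T=O(J)$, and
$$\mathbb E\,\mathcal E(\bar z)\le\mathcal E(z_0)/200+\chi\|e\|_*^2 .$$

**Lemma 6.** Suppose $\min\{n,\kappa\}>\sqrt N$. There is a procedure that returns $\bar z$ with $\mathbb E\,\mathcal E(\bar z)\le\mathcal E(z_0)/200$, at an expected cost of $\tilde O(\mathsf S)$ SFO calls, $\tilde O(\mathsf M)$ messages and $\tilde O(D\sqrt\kappa)$ rounds.

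**Theorem 1.** Suppose Assumptions 1–3 hold and $\epsilon^2\le L\Delta$. Take $S=\lceil4608L\Delta/\epsilon^2\rceil$ and $\beta=C_2\kappa\chi\log(2S)$ for a large absolute constant $C_2$. Then $\mathbb E\|\nabla P(x_{\rm out})\|^2\le\epsilon^2$. The expected numbers of SFO calls, messages and rounds are, respectively,
$$\tilde O\Big(N+\mathsf S\frac{L\Delta}{\epsilon^2}\Big),\qquad\tilde O\Big(m+\mathsf M\frac{L\Delta}{\epsilon^2}\Big),\qquad\tilde O\Big(D\sqrt\kappa\,\frac{L\Delta}{\epsilon^2}\Big).$$

## 4 Lower Bounds

DRAMA is zero-respecting in the setting of Definition 2. The next theorem shows that neither of its first two costs can be improved in that class, even if the other resource is free.

**Theorem 2.** Fix $m,n\ge1$, a connected graph, $\kappa\ge2$ and $\epsilon^2\le cL\Delta$. Suppose a zero-respecting algorithm achieves $\mathbb E\|\nabla P(x_{\rm out})\|\le\epsilon$ on every instance satisfying Assumptions 1–3.

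1. On some instance, it makes $\Omega(N+\mathsf SL\Delta\epsilon^{-2})$ SFO calls in expectation.
2. If $m\ge2$, then on some instance it sends $\Omega(m+\mathsf ML\Delta\epsilon^{-2})$ messages in expectation.

In these instances every $F_{ij}$ is itself $L$-smooth.

Li et al. (2021) and S. Zhang et al. (2021) join primal variables by paths of dual variables. Q. Zhou (2026) hides each edge of a path in one random function. Under Assumption 2, such an edge has weight only $O(L/(m\sqrt n))$ in $f$.

For the SFO bound we replace the path by an $N$-ary tree, with one letter for each function. This permits weight $L/\max\{m,\sqrt N\}$ while every local average stays concave. Spreading one direction over all functions is in the spirit of Peng et al. (2026a), who use a different construction for minimization. For the message bound we place edges on distant sets of agents, extending Scaman et al. (2017).

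## 5 Conclusion and Future Work

We have determined the total computation and the total communication of the offline problem for every number of agents and every graph, up to logarithmic factors. The two optima are compatible.

The logarithmic factors are not optimized, and DRAMA uses a leader and routing where DREAM uses gossip. It remains to be seen whether a leaderless method can do as well. Other open directions are the online case, the optimal number of rounds on each graph, and lower bounds in small dimension or beyond zero-respecting algorithms.

# Supplementary Material

## A Some Useful Lemmas

**Lemma A.1.** If $\varphi\ge0$ is $\ell$-smooth, then $\|\nabla\varphi\|^2\le2\ell\varphi$ and $\varphi(x')\le2\varphi(x)+\ell\|x'-x\|^2$.

*Proof.* A gradient step with step size $1/\ell$ gives the first bound. Smoothness and Young's inequality then give the second. ∎

**Lemma A.2.** Under (H), the following hold.

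(a) $B_i(z',z)\ge\frac12\|z-z'\|_\circ^2\ge\frac L{2\kappa}\|z-z'\|^2$.

(b) $|\nabla h(z)-\nabla h(z')|^2\le C\kappa B(z',z)$.

(c) $\|\nabla_xh_i(x,y)-2\nabla_xh_i(x,\frac{y+y'}2)+\nabla_xh_i(x,y')\|^2\le24LB_i(z',z)$.

(d) Let $y\in\mathcal Y$ and $x(y)=\arg\min_xh(x,y)$. Both $\frac L2\|x(y)-x^*\|^2$ and $\frac\mu2\|y-y^*\|^2$ are at most $h^*-\underline h(y)$. Also $B(z,z^*)\le3\mathcal E(z)$.

*Proof.* Part (a) follows from strong convexity and strong concavity.

For (b), apply Lemma A.1 to the second bracket of $B_i$ as a function of $y'$. This gives $\|\nabla_yh_i(z)-\nabla_yh_i(x,y')\|^2\le6LB_i$. By smoothness and (a), $\|\nabla_yh_i(z)-\nabla_yh_i(z')\|^2/\mu\le C\kappa B_i$. All remaining terms of $|\cdot|^2$ are at most $CL\|z-z'\|^2\le C\kappa B$.

For (c), consider $\varphi(x)=2h_i(x,\frac{y+y'}2)-h_i(x,y)-h_i(x,y')$. It is nonnegative and $12L$-smooth in $x$. Bounding the midpoint value by the tangent at $y$ shows that $\varphi(x)$ is at most the second bracket of $B_i$. Now apply Lemma A.1.

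For (d), write $h^*-\underline h(y)=[h^*-h(x^*,y)]+[h(x^*,y)-\underline h(y)]$. The two terms are at least $\frac\mu2\|y-y^*\|^2$ and $\frac L2\|x(y)-x^*\|^2$. The first bracket of $B(z,z^*)$ is at most $\frac{3L}2\|x-x^*\|^2$. The second is at most $h^*-\underline h(y)$, since $\langle\nabla_yh(z^*),y-y^*\rangle\le0$. ∎

We also use the identity
$$\sum_{t=1}^T(A\phi)_t=\bar\tau\phi_0+\sum_{t=1}^T\Big(\sum_{\tau\le T-t}\alpha_\tau\Big)\phi_t.\tag{1}$$

## B The Proof of Lemma 1

**Partitions.** We use scales $\rho=1,2,4,\dots$, up to the first power of two that is at least $\max\{D,2\}$. At each scale we partition the agents into *cells*, each containing a *core*. At scale 1, cells and cores are singletons.

At larger scales we grow balls as in Awerbuch (1985). Pick a remaining agent, and let $U_l$ be the set of remaining agents within graph distance $l\rho$ of it. Take the least $l\ge0$ with $|U_{l+1}|\le2|U_l|$, so that $l\le\log_2m$. Remove the cell $U_{l+1}$, whose core is $U_l$, and repeat. Cores are at pairwise distance at least $\rho$, and cells have diameter $\tilde O(\rho)$. The last scale has one cell.

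**Sampling rates.** Order the cells $V_1^\rho,V_2^\rho,\dots$ by decreasing core size $\vartheta_km$. For $k\ge2$, trimming the first $k$ cores gives a $(k,\rho,k\vartheta_k)$-packing. Hence
$$\rho k\sqrt{\vartheta_k\min\{1,\kappa k\vartheta_k\}}\le\Lambda.$$
Give $V_1^\rho$ the rate 1, and give $V_k^\rho$ the rate $\min\{1,\kappa k\vartheta_k\}$ for $k\ge2$. Let $r_i$ be the smallest rate of a cell containing $i$, over all scales. Write $r(V)=\frac1m\sum_{i\in V}r_i$. Since $|V_k^\rho|\le2\vartheta_km$, there is $\ell=O(\log^2(2m))$ with
$$\frac1m\sum_i\Big(\frac1{r_i}-1\Big)\le\sum_\rho\sum_{k=2}^m\frac2{\kappa k}\le\frac{\ell-1}\kappa,\qquad\sum_{k\ge2}\sqrt{r(V_k^\rho)}\le\frac{\sqrt2\Lambda\log m}\rho.\tag{2}$$

By Jensen's inequality, $\frac1m\sum_ir_i\ge1/\ell$. An agent drawn proportionally to $r_i$ therefore lies outside $V_1^\rho$ with probability at most $\ell\sum_{k\ge2}r(V_k^\rho)=\tilde O(\Lambda/\rho)$. So we can fix a leader $o$ with $\sum_\rho\rho\,\mathbb I[o\notin V_1^\rho]=\tilde O(\Lambda)$.

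**The estimate.** Agent $i$ is active independently with probability $\pi_i=\min\{1,\ell br_i/m\}$. An active agent forms $\hat\zeta_i$ by averaging $n_i=\lceil\kappa\ell b/(m\pi_i)\rceil$ independent uniform samples $\zeta_{ij}$. If $n_i\ge n$, it computes $\zeta_i$ exactly instead.

The estimate $\frac1m\sum_{i\text{ active}}\hat\zeta_i/\pi_i$ is unbiased. With $\sigma_i^2=\frac1n\sum_j\|\zeta_{ij}\|_*^2\ge\|\zeta_i\|_*^2$, its variance is at most
$$\frac1{m^2}\sum_i\Big[\Big(\frac1{\pi_i}-1\Big)\|\zeta_i\|_*^2+\frac{\sigma_i^2}{\pi_in_i}\Big]\le\frac1{\ell bm}\sum_i\Big[\|\zeta_i\|_*^2+\Big(\frac1{r_i}-1+\frac1\kappa\Big)\sigma_i^2\Big].$$
This is at most $|\zeta|^2/b$ for $\nu_i=(\kappa(1/r_i-1)+1)/(\ell m)$. By (2), these weights sum to at most 1.

The expected number of SFO calls per point is
$$\sum_i\pi_i\min\{n,n_i\}\le\min\{N,\ 2\ell b\min\{n,\kappa\}\}\le\sqrt{2\ell bN\min\{n,\kappa\}}.$$

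**Routing.** Let $R_1$ consist of the leader and the active agents. For $\rho\ge2$, form $R_\rho$ by keeping one member of $R_{\rho/2}$ in each scale-$\rho$ cell that contains one, always keeping the leader. Join each other member to the one kept in its cell by a shortest path. This uses $\tilde O(\rho)(|R_{\rho/2}|-1)$ edges. Moreover,
$$\mathbb E|R_\rho|-1\le\mathbb I[o\notin V_1^\rho]+\sum_{k\ge2}\min\{1,\ell b\,r(V_k^\rho)\}\le\mathbb I[o\notin V_1^\rho]+\tilde O(\Lambda\sqrt b/\rho),$$
by (2) and $\min\{1,t\}\le\sqrt t$.

The union of the paths is connected, has radius $\tilde O(D)$ around $o$, and has $\tilde O(\Lambda\sqrt b)$ edges in expectation. Broadcast the points down a breadth-first tree of this union, and add the answers on the way back. The shared seed determines the tree, so no control messages are needed. ∎

## C The Proof of Lemma 2

Let $G_t=h^*-h(z_t)+\langle\xi_t,x_t-x^\circ\rangle$. This choice is suggested by the partial conjugate used by Kovalev and Gasnikov (2022). Write $g_t=-\nabla_yh(z_t)$. Direct expansion and concavity give, respectively,
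$$\begin{aligned}
G_t-G_{t-\tau}+B(z_{t-\tau},z_t)&=\langle\xi_t-\xi_{t-\tau},x_t-x^\circ\rangle+\langle g_t,y_t-y_{t-\tau}\rangle,\\
G_t+h(x_t,y^*)-h^*&\le\langle\xi_t,x_t-x^\circ\rangle+\langle g_t,y_t-y^*\rangle.
\end{aligned}$$
Add these with weights $(1-\theta)\alpha_\tau$ and $\theta$. The right sides add up to $\theta\langle q_t,u_t-u^\circ\rangle$. Summing over $t$ and using (1) gives
$$\sum_t\omega_tG_t+\theta\sum_t\big(h(x_t,y^*)-h^*\big)+\tfrac12\mathcal B\le(1-\theta)\bar\tau G_0+\theta\sum_t\langle q_t,u_t-u^\circ\rangle .$$

Convexity in $x$ gives $G_t\ge h^*-h(x^\circ,y_t)$. Since $\omega_t\ge\theta$, Jensen's inequality shows that the first sum is at least $\theta T(h^*-\underline h(\bar y))$. The second term is at least $\theta T\frac L2\|\bar x-x^*\|^2$.

Lemma A.2(d) gives
$$\|u_0-u^\circ\|_\circ^2\le4\big(\mathcal E(z_0)+\mathcal E(\bar z)\big).\tag{3}$$
By smoothness, $G_0\le h^*-h(x^\circ,y_0)+\frac{3L}2\|x_0-x^\circ\|^2\le7(\mathcal E(z_0)+\mathcal E(\bar z))$. ∎

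## D The Proof of Lemma 3

Write $(\partial_\tau\phi)_t=\phi_t-\phi_{t-\tau}$.

**The step.** Let $\phi_t=\|u_t-u^\circ\|_\circ^2$ and $p_t=2\hat q_{t-1}-\hat q_{t-2}$. Optimality of $u_t$ gives
$$2\eta\langle p_t,u_t-u^\circ\rangle\le(A\phi)_t-\phi_t-\sum_\tau\alpha_\tau\|u_t-u_{t-\tau}\|_\circ^2 .$$
By (1), the right sides sum to at most $J\phi_0-\phi_T-\mathcal U$.

Put $d=\partial_1\hat q$, so that $\hat q_t-p_t=d_t-d_{t-1}$ and $d_0=0$. Summation by parts and Young's inequality give
$$\sum_t\langle d_t-d_{t-1},u_t-u^\circ\rangle=\langle d_T,u_T-u^\circ\rangle-\sum_{t<T}\langle d_t,u_{t+1}-u_t\rangle\le4\eta\sum_t\|d_t\|_*^2+\frac{\phi_T+2\mathcal U}{16\eta}.$$

**The errors.** Let $\varepsilon_s$ be the error of the Est call at step $s\ge1$, and let $I_s=[s,s+\tau(s))\cap[1,T]$. Also put $\varepsilon_0=\hat q_0-q_0$, $I_0=[1,T]$ and $\tau(0)=T$. Then
$$\hat q_t-q_t=\sum_{s:\,t\in I_s}\varepsilon_s .$$
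For $s\ge1$ the errors are martingale differences, and each enters $d_t$ for at most two values of $t$. With $V=\sum_{s=0}^T\tau(s)^2\|\varepsilon_s\|_*^2$, it follows that
$$\mathbb E\sum_t\|d_t\|_*^2\le\mathbb E[2\mathcal Q+4V].$$

To bound $-\sum_s\sum_{t\in I_s}\langle\varepsilon_s,u_t-u^\circ\rangle$, split $u_t-u^\circ$ into three parts.

- The part $u_t-u_{t-\tau(s)}$ contributes at most $4\eta V+\mathcal U/(8\eta)$ by Young's inequality. Here each pair $(t,\tau)$ occurs at most once for $\tau<T$, and at most twice for $\tau=T$.
- The part $u_{t-\tau(s)}-u_0$ vanishes for $s=0$, and is otherwise determined before $\varepsilon_s$ is drawn. Its contribution has mean zero.
- The part $u_0-u^\circ$ contributes at most $\frac\eta2\|\sum_s|I_s|\varepsilon_s\|_*^2+\frac{\phi_0}{2\eta}$. The first term has mean at most $\frac\eta2\mathbb EV$.

Adding the bounds gives
$$\mathbb E\sum_t\langle q_t,u_t-u^\circ\rangle\le\mathbb E\Big[\frac{J\phi_0}\eta-\frac{\mathcal U}{4\eta}+8\eta\mathcal Q+21\eta V\Big].\tag{4}$$

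**The bound on $V$.** Lemma 1 gives $\mathbb EV\le T^2\|e\|_*^2+\mathbb E\sum_{s=1}^T|q_s-q_{s-\tau(s)}|^2$.

For a lag $k$, let $q^k_s=\frac1k\sum_{0\le j<k}q_{s-j}$. By Jensen's inequality, the sum of $|q_s^k-q^k_{s-k}|^2$ over multiples $s\le T$ of $k$ is at most $\mathcal Q$. Telescoping over the lags $k<\tau$ gives
$$q_s=q_s^\tau+\tfrac12\sum_{k<\tau}(q_s^k-q_{s-k}^k).$$
By the triangle inequality, the sum of $|q_s-q_{s-\tau}|^2$ over multiples $s\le T$ of $\tau$ is at most $(J+1)^2\mathcal Q$. Hence $\mathbb EV\le T^2\|e\|_*^2+(J+1)^3\mathbb E\mathcal Q$. Substitute this and (3) into (4). ∎

## E The Proof of Lemma 4

Let $\|\cdot\|_2$ be the $\ell_2$ norm of a sequence over $t\le T$. All differences below vanish for $t\le0$, and delays do not increase this norm.

For every lag $k$, and also for $k=2T$, we have $\sum_tB_i(z_{t-k},z_t)\le2k\mathcal B_i$. Therefore
$$L\|\partial_kx\|_2^2\le4k\mathcal B,\qquad L\|\partial_kz\|_2^2\le4\kappa k\mathcal B,\qquad\mu\|\partial_kv\|_2^2\le2k\mathcal U.\tag{5}$$
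By Lemma A.2(b), the $y$-part of $q$ contributes at most $C\kappa\mathcal B$ to $\mathcal Q$. For the $x$-part we use
$$\partial_\tau a=\partial_\tau\xi+\frac{1-\theta}\theta\sum_k\alpha_k\partial_k\partial_\tau\xi.\tag{6}$$

**Individual functions.** By (5), the root mean square over $j$ of $\|\partial_k\xi_{ij}\|_2$ is at most $6\sqrt{L\kappa k\mathcal B}$. Use $\|\partial_\tau\|\le2$ and $\sum_k\alpha_k\sqrt k\le C$ in (6). This gives
$$\frac1{\kappa Ln}\sum_j\|\partial_\tau a_{ij}\|_2^2\le C(\tau+\kappa)\mathcal B\le C\kappa\tau\mathcal B .$$

**Second differences of $y$.** The filter $Z=I-(1-\theta)A$ has the causal inverse $\sum_{l\ge0}(1-\theta)^lA^l$, and $Z\partial_ky=\theta\partial_kv$. At frequency $\omega\in[-\pi,\pi]$, the real part of its symbol is
$$\theta+(1-\theta)\sum_k\alpha_k(1-\cos k\omega)\ge\frac{|\omega|}{4\pi}.$$
Indeed, if $|\omega|\ge\pi/(2T)$, some lag has $k|\omega|\in[\pi/2,\pi]$, and its term suffices. Otherwise $\theta\ge1/T$ suffices.

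The symbol of $\partial_k$ has modulus at most $k|\omega|$. So $\partial_kZ^{-1}$ has norm at most $4\pi k$ on $\ell_2(\mathbb Z)$. By causality, the same bound holds on $t\le T$. With (5),
$$\|\partial_k^2y\|_2\le4\pi k\theta\|\partial_kv\|_2\le Ck^{3/2}\sqrt{\mathcal U/L}.$$

**Local averages.** Apply Lemma A.2(c) with $z=z_t$ and $z'=z_{t-2k}$. The midpoint of $y_t$ and $y_{t-2k}$ differs from $y_{t-k}$ by $\frac12(\partial_k^2y)_t$. Smoothness gives
$$\|\partial_k^2\xi_i\|_2\le C\sqrt{Lk\mathcal B_i}+CL\big(\|\partial_kx\|_2+\|\partial_{2k}x\|_2+\|\partial_k^2y\|_2\big)\le k^{3/2}W_i,$$
where $W_i=C\sqrt{L(\mathcal U+\mathcal B+\mathcal B_i)}$.

The identity $\partial_{2l}=2\partial_l-\partial_l^2$ implies, for lags $k\le\tau$,
$$\frac{\partial_k}k=\frac{\partial_\tau}\tau+\sum_{k\le l<\tau}\frac{\partial_l^2}{2l},$$
where $l$ runs over lags. Hence
$$\|\partial_k\partial_\tau\xi_i\|_2\le k\Big(\sqrt\tau+\sum_{l<\tau}\sqrt l\Big)W_i\le4k\sqrt\tau\,W_i .$$
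For $k>\tau$, exchanging the roles gives $4\tau\sqrt kW_i$, so the same bound holds.

Since $\sum_kk\alpha_k\le J$, equation (6) now yields $\|\partial_\tau a_i\|_2^2/L\le CJ^2\kappa\tau(\mathcal U+\mathcal B+\mathcal B_i)$. Averaging over $i$ completes the proof. ∎

## F The Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Let $C_1\ge1$ exceed the product of the constants in Lemmas 3 and 4. When Lemmas 2–4 are combined, the movement terms total
$$C_1\theta\eta J^5\kappa(\mathcal U+\mathcal B)-\frac\theta{4\eta}\mathcal U-\frac12\mathcal B\le0,$$
because $C_1\theta\eta J^5\kappa=1/4$. What remains is
$$\mathbb E\,\mathcal E(\bar z)\le\frac{11C_1J^6}{\theta T}\,\mathbb E\big[\mathcal E(z_0)+\mathcal E(\bar z)\big]+21\eta T\|e\|_*^2 .$$
The fraction is at most $1/201$, and rearranging gives the claim. Minimality of $J$ gives $J=O(\log(2\kappa))$ and $\theta T=O(J^6)$. ∎

**Proof of Lemma 6.** We accelerate a proximal iteration in $y$, as in S. Zhang et al. (2021). Let $\lambda=L/\sqrt N>\mu$. For $w\in\mathbb R^{d_y}$, the function $h-\frac\lambda2\|y-w\|^2$ satisfies (H) with $\lambda$ in place of $\mu$. Denote its saddle point by $(x^w,y^w)$ and its error by $\mathcal E^w$. Define
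$$\varphi(w)=\min_{y\in\mathcal Y}\Big\{h^*-\underline h(y)+\frac\lambda2\|y-w\|^2\Big\}.$$
This Moreau envelope is $\lambda$-smooth and $\mu/2$-strongly convex. It has minimum $0$ at $y^*$, and $\nabla\varphi(w)=\lambda(w-y^w)$.

Write $\mathcal E_0=\mathcal E(z_0)$. Lemma A.2(d) gives $\frac L2\|x^w-x^*\|^2\le\varphi(w)$. The triangle inequality then gives
$$\varphi(y_0)\le\mathcal E_0,\qquad\mathcal E^w(z_0)\le C\kappa(\mathcal E_0+\varphi(w)),\qquad\mathcal E(z)\le2\mathcal E^w(z)+3\varphi(w).\tag{7}$$

Let Solve$(w)$ run epochs on the regularized function, starting from $z_0$, each with exact $\hat g$. For any fixed $c_1>0$, Lemma 5 shows that $O(\log(2\kappa))$ epochs give
$$\mathbb E\,\mathcal E^w\le c_1\kappa^{-3}(\mathcal E_0+\varphi(w)).$$

Put $\gamma=\sqrt{\mu/(2\lambda)}$ and $w_0=y'_0=y_0$. Let $y_k'$ be the $y$-part of Solve$(w_{k-1})$, and set $w_k=y_k'+\frac{1-\gamma}{1+\gamma}(y_k'-y_{k-1}')$. This is Nesterov's method on $\varphi$ with step $1/\lambda$ and gradient errors $e_k$, where $\|e_k\|^2\le2\lambda\mathcal E^{w_{k-1}}$. Schmidt et al. (2011, Proposition 4) show that, for arbitrary errors,
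$$\sqrt{\varphi(y_k')}\le(1-\gamma)^{k/2}\sqrt{2\varphi(y_0)}+\frac2{\sqrt\mu}\sum_{l=1}^k(1-\gamma)^{(k-l)/2}\|e_l\|.$$

Assume inductively that $\mathbb E\varphi(y_l')\le4\mathcal E_0$ for $l<k$. Smoothness and strong convexity give $\mathbb E\varphi(w_l)\le C\kappa\mathcal E_0$ for $l<k$. So $\mathbb E\|e_l\|^2\le Cc_1\lambda\kappa^{-2}\mathcal E_0$ for $l\le k$. The last term above thus has root mean square at most $C\sqrt{c_1\mathcal E_0}$, which is at most $\sqrt{\mathcal E_0}/100$ for small $c_1$. This closes the induction.

After $k=O(1/\gamma)$ steps, $\mathbb E\varphi(y_k')\le\mathcal E_0/2500$. By (7), $\bar z=\mathrm{Solve}(y_k')$ has the required accuracy.

We used $\tilde O(\sqrt{\kappa/\kappa'})$ epochs with condition number $\kappa'=\sqrt N$. In each, the square roots of the parameters $b$ sum to $\sum_t\tau(t)\le TJ=\tilde O(\sqrt{\kappa'})$. By Lemma 1, an epoch and its exact gradient cost $\tilde O(N)$ SFO calls, $\tilde O(m+\sqrt{\kappa'}\Lambda(\kappa'))$ messages and $\tilde O(D\sqrt{\kappa'})$ rounds. For $m\ge2$ we have $m<\kappa'$ and $\sqrt m\le\Lambda(\kappa')\le\Lambda(\kappa)$. The totals are therefore as claimed. ∎

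## G The Proof of Theorem 1

Let $\Psi(c)=\min_x\{P(x)+L\|x-c\|^2\}$ be the saddle value of $h^c$, attained at $x^*(c)$. Then $\nabla P(x^*(c))=2L(c-x^*(c))$. For the subproblem centered at $x^s$, define
$$R_s=L\|x^s-x^*(x^s)\|^2,\qquad Y_s=\Psi(x^s)-\underline h^{x^s}(y^s),$$
$$E_s=\mathcal E(z^s)=Y_s+R_s/2,\qquad E_s^+=\mathcal E(z^{s+1}).$$
With $e^s=\hat g^s-\nabla f(z^s)$, Lemma 5 gives $\mathbb EE_s^+\le\mathbb E[E_s/200+\chi\|e^s\|_*^2]$. When Lemma 6 is used, this holds with $e^s:=0$.

**One outer step.** Evaluating the definition of $\Psi(x^{s+1})$ at $x^*(x^s)$ gives
$$\Psi(x^{s+1})\le\Psi(x^s)-R_s+2E_s^+.$$
For fixed $y\in\mathcal Y$, the function $c\mapsto\Psi(c)-\underline h^c(y)$ is nonnegative. Its gradient is $2L$ times the difference of two minimizers, each 2-Lipschitz in $c$. So it is $8L$-smooth, and Lemma A.1 gives $Y_{s+1}\le16R_s+32E_s^+$.

Hence $\mathcal V_s=\Psi(x^s)-\inf P+Y_s/32\ge0$ satisfies
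$$\mathbb E\mathcal V_{s+1}\le\mathbb E\big[\mathcal V_s-E_s/32+3E_s^+\big]\le\mathbb E\big[\mathcal V_s-E_s/64+3\chi\|e^s\|_*^2\big].\tag{8}$$

**The outer estimator.** Compare both $z^s$ and $z^{s+1}$ with the saddle point of $h^{x^s}$. Lemma A.2(a), (b) and (d) give
$$|\nabla f(z^{s+1})-\nabla f(z^s)|^2\le C\kappa(E_s+E_s^+).$$
The Est call at step $r$ affects at most $\tau(r)$ of the errors $e^s$, and errors of different calls are orthogonal. Its argument is a sum of $\tau(r)$ consecutive increments. Each increment appears in at most $\log_2(2S)$ calls. Cauchy–Schwarz and Lemma 1 therefore give
$$\sum_{s<S}\mathbb E\|e^s\|_*^2\le\frac{C\kappa\log(2S)}\beta\sum_{s<S}\mathbb E\big[E_s+\chi\|e^s\|_*^2\big].$$
For large $C_2$, this implies $3\chi\sum_s\mathbb E\|e^s\|_*^2\le\sum_s\mathbb EE_s/128$. Summing (8) yields $\sum_{s<S}\mathbb EE_s\le128\,\mathbb E\mathcal V_0$.

**The first and last phases.** Assumption 1, smoothness and strong concavity give
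$$\|\nabla_xf(z^{\rm in})\|\le\sqrt{4\kappa L\Delta}+\sqrt{2\kappa L\Delta}.$$
For the center $x^{\rm in}$, it follows that $\mathcal E(z^{\rm in})\le2\Delta+\|\nabla_xf(z^{\rm in})\|^2/(2L)\le8\kappa\Delta$. Refine divides the expected error by at least $8\kappa^2$, so $\mathbb E\mathcal V_0\le2\Delta$.

For the sampled index $s$, we have $\|\nabla P(x^*(x^s))\|^2\le8LE_s$. Since $P$ is $2\kappa L$-smooth,
$$\mathbb E\|\nabla P(x_{\rm out})\|^2\le16L\,\mathbb EE_s+16\kappa^2L\,\frac{\mathbb EE_s}{8\kappa^2}\le\frac{18\cdot256L\Delta}S\le\epsilon^2 .$$

**Cost.** If $\min\{n,\kappa\}>\sqrt N$, the bounds follow from Lemma 6. Otherwise there are $O(\log(2\kappa))$ exact gradients, each costing $N$ calls and $O(m)$ messages. The Est calls satisfy
$$\sum\sqrt b\le\big(S+O(\log(2\kappa))\big)TJ+\sqrt\beta\,S\log_2(2S)=\tilde O(\sqrt\kappa\,S).$$
Lemma 1 now gives all three bounds. ∎

## H The Proof of Theorem 2

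Symbols introduced in this appendix are local to it. By Markov's inequality, the algorithm must output a point with $\|\nabla P\|\le4\epsilon$ with probability at least $3/4$.

### H.1 The additive terms

Take $x\in\mathbb R^N$ and $F_{ij}=\frac L2\|x\|^2-8\epsilon\sqrt Nx_{ij}-\frac\mu2y^2$. The initial gap is $32\epsilon^2/L\le\Delta$. If $\|\nabla P(x)\|\le4\epsilon$, then more than $N/2$ coordinates of $x$ are nonzero. Learning them takes more than $N/2$ calls. Collecting them at one agent requires at least $\lfloor m/2\rfloor$ agents to send a message.

### H.2 The primal chain

Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to[0,4]$ with compactly supported derivatives. Require $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[\frac34,\infty)$, and $\phi'=1$ on $[-1,1]$. On $\mathbb R^d$, let $u=\mathbf 1/\sqrt d$ and
$$\Gamma(x)=\psi\Big(\frac1d\sum_l\psi(\sqrt d\,x_l)\Big).$$
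The gradient and Hessian of $\Gamma$ are bounded independently of $d$. Its gradient is nonnegative and vanishes in every coordinate where $x_l=0$. Also, $\Gamma(x)\ne0$ requires more than $d/2$ nonzero coordinates.

For $v_t\in\mathbb R$, $x_t\in\mathbb R^d$ and a matrix $X\succeq0$, define
$$\Phi=\sum_{t=1}^T\Big[v_t^2-v_t\langle u,x_t\rangle+\tfrac12\|x_t\|^2+\tfrac12x_t^\top Xx_t-\Gamma(x_{t-1})\phi(v_t)\Big],\qquad\Gamma(x_0):=1.$$
The quadratic part is nonnegative, so $\Phi(0)-\inf\Phi\le4T$.

**Lemma H.1.** There is an absolute constant $c_2\in(0,1]$ such that $\|X\|\le c_2$ and $\|\nabla\Phi\|\le1/32$ imply $\Gamma(x_T)=1$.

*Proof.* In each block $(v_t,x_t)$, the quadratic part has Hessian at least $I/3$, and the rest has bounded gradient. So $\|x_t\|\le C$, and we choose $c_2$ to ensure $\|Xx_t\|\le1/32$. The gradient in $x_t$ then gives $x_t\ge v_tu+r$ coordinatewise, with $\|r\|\le1/16$.

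Suppose $\Gamma(x_{t-1})=1$. The derivative in $v_t$ gives $2v_t\ge\langle u,x_t\rangle+\phi'(v_t)-1/32$, so $v_t\ge\phi'(v_t)-3/32$. This forces $v_t\ge7/8$. At most $d/4$ coordinates have $\sqrt d\,r_l<-1/8$, and all others have $\sqrt d\,x_{t,l}\ge3/4$. Hence $\Gamma(x_t)=1$, and induction finishes the proof. ∎

### H.3 The dual tree

Index a vector $y$ by the words of length at most $K$ over an alphabet of size $a$. The root is the empty word $\emptyset$. The $d=a^K$ words of length $K$ are the leaves, denoted $\mathrm{lf}$. Define
$$y^\top Qy=\varrho\sum_{|w|<K}\ \sum_{\text{letters }l}(\sigma y_w-y_{wl})^2,\qquad R=(I+Q)^{-1}.$$
A *long* tree has $K\ge2$, $\varrho=K^2$ and $\sigma=a^{-1/2}$. A *short* tree has $K=1$, $0<\varrho\le4$ and $\sigma=\min\{1,(\varrho a)^{-1/2}\}$.

**Lemma H.2.** There are $b\in(0,1]$ and $b'\in[0,1]$ such that
$$KR_{\emptyset\emptyset}\le2,\qquad KR_{\mathrm{lf},\emptyset}=bu,\qquad0\preceq KR_{\mathrm{lf},\mathrm{lf}}-b'I\preceq11bI.$$
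For a long tree, $b\ge1/(2e)$. For a short tree, $b\ge\frac16\min\{\varrho\sqrt a,\sqrt\varrho\}$.

*Proof.* The vectors that are constant on each layer form an invariant subspace. In its natural orthonormal basis, $Q$ is the form $\varrho\sum_r(\sigma\sqrt a\,Y_r-Y_{r+1})^2$.

For a long tree, the root column of $R$ therefore satisfies
$$\sum_rY_r=1,\qquad K^2(Y_{r-1}-Y_r)=\sum_{l\ge r}Y_l\quad(r\ge1).$$
So the $Y_r$ are positive and decreasing, with $Y_{r-1}\le(1+1/K)Y_r$. This gives $b=KY_K\in[1/(2e),1]$.

Next, for an arbitrary $y$, let $Y_r$ be the norm of layer $r$. The reverse triangle inequality gives $y^\top Qy\ge K^2\sum_r(Y_r-Y_{r+1})^2$. Hence
$$Y_r^2\le\Big(\min_lY_l+\sum_l|Y_l-Y_{l+1}|\Big)^2\le\frac2K\,y^\top(I+Q)y .$$
Thus the diagonal block of $R$ for each layer has norm at most $2/K$, and $b'=0$ works.

For a short tree, the $2\times2$ system has determinant $\Theta=1+\varrho+\varrho a\sigma^2\le6$. Inverting it gives $b=\varrho\sigma\sqrt a/\Theta$ and
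$$R_{\mathrm{lf},\mathrm{lf}}=\frac{I+b^2\Theta uu^\top}{1+\varrho}.$$
The claims follow from $R\preceq I$ and $\Theta\le2(1+\varrho)$. ∎

### H.4 The instances

Let $L_0=c_0L$ for a small absolute constant $c_0$, and let $\tilde\kappa=L_0/\mu$. Put $c_3=c_2/11$, $\gamma=c_3bL_0$ and $X=(c_3/b)(KR_{\mathrm{lf},\mathrm{lf}}-b'I)$. Then $0\preceq X\preceq c_2I$.

Give stage $t$ its own dual vector $y_t$ and the term
$$\sqrt{L_0\mu K}\big(v_ty_{t,\emptyset}-c_3\langle x_t,y_{t,\mathrm{lf}}\rangle\big)-\frac\mu2y_t^\top(I+Q)y_t.\tag{9}$$
Its maximum over $y_t$ is
$$\frac{L_0KR_{\emptyset\emptyset}}2v_t^2+\frac{L_0c_3^2b'}2\|x_t\|^2+\gamma\Big(-v_t\langle u,x_t\rangle+\tfrac12x_t^\top Xx_t\Big).$$
Let $g$ be $\gamma\Phi$ minus the sum of these maxima. The terms containing $u$ and $X$ cancel. So $g$ is a diagonal quadratic minus $\gamma\sum_t\Gamma(x_{t-1})\phi(v_t)$, and it is $CL_0$-smooth.

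Define $F_{ij}$ as $g$ plus the terms (9), with $Q$ replaced by a symmetric matrix $Q_{ij}$ that may depend on $t$. All our choices below satisfy:

- the average of all $Q_{ij}$ is $Q$;
- each local average $Q_i$ is positive semidefinite;
- $\|Q_{ij}\|\le4\tilde\kappa$, and $K\le\tilde\kappa$ for long trees.

Then $P=\gamma\Phi$, $P(0)=f(0,0)$, and Assumption 3 holds. Each $F_{ij}$ has smoothness at most $\mu+C\sqrt{c_0}L\le L$, since $\kappa\ge2$.

Finally, replace $F_{ij}$ by $\lambda^2F_{ij}(\cdot/\lambda)$ with $\lambda=128\epsilon/\gamma$, and take $T=\lfloor\gamma\Delta/(2^{16}\epsilon^2)\rfloor$. Then Assumption 1 holds. If $T\ge1$, we have $T\ge cbL\Delta/\epsilon^2$. For long trees, the restriction on $\epsilon$ ensures $T\ge1$.

Say that stage $t$ *opens* when some agent first knows $v_t$. It *closes* when some agent first knows more than $d/2$ coordinates of $x_t$. No coordinate of $(x_t,y_t)$ is known before the stage opens, and it can open only after stage $t-1$ closes. By Lemma H.1, all $T$ stages must close with probability at least $3/4$.

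### H.5 SFO calls

Use the $N$ pairs $(i,j)$ as the alphabet, and set
$$y^\top Q_iy=m\varrho\sum_{|w|<K}\sum_j(\sigma y_w-y_{w(i,j)})^2 .$$
Let $Q_{ij}$ have the same diagonal as $Q_i$. Its only off-diagonal entries are $-N\varrho\sigma$, on the edges with letter $(i,j)$. These edges form disjoint paths, so $\|Q_{ij}\|\le m\varrho+3N\varrho\sigma$.

Let $m_*=\max\{m,\sqrt N\}$, and note that $\mathsf S\le N\sqrt{\kappa/m_*}$.

- If $\tilde\kappa\ge4m_*$, use a long tree with $K=\lfloor\sqrt{\tilde\kappa/m_*}\rfloor$.
- Otherwise use a short tree with $\varrho=\min\{1,\tilde\kappa/m,\tilde\kappa^2/N\}$. Here $\varrho N\ge c_0^2$, so $b\ge c\sqrt\varrho$. Also $\mathsf S\le CN$ in this case.

In both cases $\|Q_{ij}\|\le4\tilde\kappa$ and $bNK\ge c\mathsf S$.

Consider the sequence of letters of the SFO calls made after stage $t$ opens. If any agent knows $y_{t,w}$ or $x_{t,w}$, then $w$ is a subsequence of this sequence. Indeed, a call with letter $l$ can reveal only the root, the child $wl$ of a known word, the parent of a known word, or the other coordinate at a known leaf.

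If the stage closes after $q$ calls, then
$$(eq/K)^K\ge\binom qK>N^K/2,$$
so $q\ge NK/(2e)$. For $T\ge1$, the expected number of calls is therefore at least $cTNK\ge c\mathsf SL\Delta/\epsilon^2$. If $T=0$, the tree is short and $\mathsf SL\Delta/\epsilon^2\le CN$, so Section H.1 suffices.

### H.6 Messages

Fix a $(k,\rho,p)$-packing $V_1,\dots,V_k$ attaining $\mathsf M$, and let $\vartheta=p/k$. We assign each tree edge to one of these sets. Its agents include the squared term of that edge in $Q_i$, with coefficient $\varrho/\vartheta$. We take $Q_{ij}=Q_i$.

A chain of messages between $V_l$ and an agent outside its neighborhood needs at least $\rho/2$ messages. For outgoing chains we count those sent from the neighborhood. For incoming chains we count those received in it. Neighborhoods are disjoint, so these counts add over $l$.

**Case $\tilde\kappa\vartheta<4$.** Use a short tree with $a=k$ and $\varrho=\tilde\kappa\vartheta$, and assign edge $l$ to $V_l$. Then $\|Q_i\|\le2\tilde\kappa$ and $bk\rho\ge c\mathsf M$.

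An agent outside $V_l$ can learn its first coordinate among $y_{t,l},x_{t,l}$ only from a message. So the agent that closes stage $t$ has been reached, during that stage, by chains from more than $k/2$ sets. It lies in at most one neighborhood. The stage therefore costs at least $\lfloor k/2\rfloor\rho/2\ge k\rho/6$ messages.

For $T\ge1$, the expected total is at least $cTk\rho\ge c\mathsf ML\Delta/\epsilon^2$. If $T=0$, then $\mathsf ML\Delta/\epsilon^2\le Ck\rho\le2Cm$, and Section H.1 suffices.

**Case $\tilde\kappa\vartheta\ge4$.** Use a long tree with $a=1$ and $K=\lfloor\sqrt{\tilde\kappa\vartheta}\rfloor$. This is a path $y_{t,0},\dots,y_{t,K}$. Assign every edge of every stage to an independent uniformly random set. Then $\|Q_i\|\le4\tilde\kappa$ and $Kk\rho\ge c\mathsf M$.

For $1\le r<K$, phase $(t,r)$ runs from the first discovery of $y_{t,r}$ to the first discovery of $y_{t,r+1}$. The phases are disjoint in time. During this phase, only the set holding edge $(r-1,r)$ can learn $y_{t,r}$ without a message. The phase ends when the set holding edge $(r,r+1)$ first queries a point with $y_{t,r}\ne0$.

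Fix the seed and all other assignments, and run the algorithm with edge $(r,r+1)$ deleted. List the sets in the order in which they first make such a query. The true run agrees with this run until the holder of the deleted edge makes that query.

With probability at least $1/2$, the holder is not among the first $\lfloor k/2\rfloor$ sets on the list. In that event, the phase can end only after $y_{t,r}$ has travelled to at least $\lfloor k/2\rfloor$ sets other than its source. This takes at least $k\rho/6$ messages.

The phase ends with probability at least $3/4$, so its expected cost is at least $k\rho/24$. Summing over the $T(K-1)$ phases gives $c\mathsf ML\Delta/\epsilon^2$ on average over the assignments. Some assignment attains this bound. Together with Section H.1, this proves Theorem 2. ∎
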